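\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\OO}{\mathcal O}
\newcommand{\BB}{\mathsf B}
\newcommand{\GG}{\mathcal G}
\newcommand{\II}{\mathcal I}
\newcommand{\RE}{\mathcal R}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\title{The invisible hand with several slowly moving factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a competitive economy with CES preferences and Cobb--Douglas technology in which any number of factors move myopically across sectors, each with its own quadratic cost. Sectors form a torus of any dimension, productivity is smooth, and initial densities are positive and regular. For all factor shares and frictions, and every elasticity of substitution other than one, we construct a global weak solution that becomes smooth in finite time and converges to the efficient allocation at an explicit, optimal exponential rate. On the circle every weak solution does so. The path is unique, and is the limit of the JKO scheme for log consumption, as long as sectoral revenues stay away from zero. Whether they always do is left open.
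\end{abstract}

\maketitle

\section{Introduction}

A theory of competitive equilibrium needs an account of how the equilibrium is reached. In the account of Sonnenschein (1982) and Artzner et al.\ (1986), markets clear at every date while firms drift towards higher profits. Fabbri, Fiaschi and Ricci (2025, henceforth FFR) show that, in a CES economy whose goods lie on a circle, this drift is the Wasserstein gradient flow of log consumption and leads exponentially fast to the efficient allocation (their Theorems 3.1, 3.3 and 3.4).

Only one factor moves slowly in FFR: labour adjusts either at once or not at all. They leave open the case in which both capital and labour face frictions, and remark that complementarity might then concentrate resources in a few sectors. Indeed, an inflow of workers can raise the return to capital, and the capital it attracts can raise wages. The scalar equation of FFR becomes a cross-diffusion system, and the comparison principle behind their results is lost.

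We prove global stability for this economy, with any number $N$ of slow factors and a torus of goods of any dimension $d$. Technology is Cobb--Douglas with the same shares in all sectors, productivity is smooth, and the initial densities are positive and regular. The shares, the frictions and the elasticity $\sigma\ne1$ are arbitrary, and the economy may start far from equilibrium.

The main result is Theorem \ref{th:long}. The global weak solutions obtained by letting a small noise vanish are smooth after a finite time. They converge to the efficient allocation, with all derivatives, at an explicit exponential rate that cannot be improved. On the circle this holds for every weak solution. Theorem \ref{th:ex} also limits concentration during the transition: it bounds factor densities when $\sigma>1$, and returns when $\sigma<1$.

Uniqueness, and convergence of the Jordan--Kinderlehrer--Otto (JKO) scheme (Theorem \ref{th:jko}), are proved up to the first time at which the revenue of some sector approaches zero. There is no such time if $N=1$, so we recover the theorems of FFR for smooth productivity (they assume $C^2$). There is none near equilibrium either. We do not exclude it in general, and the stability theorem holds whether or not it occurs.

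The method rests on a maximum principle for a nonlinear index of all the factor stocks. When $\sigma<1$ it is supplemented by an estimate for running maxima of a potential, which prevents a factor from being trapped in a small set of sectors. Earlier work is discussed after each theorem.

Section \ref{sec:model} sets out the model and constructs its solutions. Section \ref{sec:macro} gives the variational representation and the long-run results, and Section \ref{sec:concl} concludes. All proofs are in Appendix \ref{app}.

\section{The model}\label{sec:model}

We first find the equilibrium for given factor stocks, and then let the stocks move.

\subsection{The short-run competitive equilibrium}

Goods are indexed by $i\in S=(\mathbb R/n\mathbb Z)^d$, with $d\ge1$. Consumers rank bundles by
\[
X=\Big(\int_S x(i)^{\frac{\sigma-1}{\sigma}}di\Big)^{\frac{\sigma}{\sigma-1}},\qquad \sigma>0,\ \sigma\neq1 .
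\]
There is a unit mass of each of $N$ slow factors, with densities $\mu=(\mu_1,\dots,\mu_N)$, and a unit mass of a perfectly mobile factor, with density $L$. Sector $i$ produces
\[
x(i)=A(i)L(i)^\beta\prod_{k}\mu_k(i)^{\alpha_k},\qquad \alpha_k>0,\quad \beta\ge0,\quad \beta+\sum_k\alpha_k=1,
\]
where $A\in C^\infty(S)$ is strictly positive. Each factor earns the value of its marginal product, and nominal income is one. The baseline model of FFR is $N=d=1$, $\beta>0$. The capital--labour economy they leave open is $N=2$, $\beta=0$. Set
\[
\rho=\sigma(1-\beta)+\beta,\qquad \gamma=\frac{\sigma-1}{\rho},\qquad
\omega=\frac{A^{\sigma-1}}{\int_SA^{\sigma-1}di}.
\]

\begin{proposition}[The short-run competitive equilibrium]\label{pr:short}
For continuous and strictly positive $\mu$, aggregate consumption, sectoral revenue and the return to factor $k$ are
\begin{equation}\label{eq:short}
X(\mu)=\Big(\int_S\Big[A\prod_k\mu_k^{\alpha_k}\Big]^\gamma di\Big)^{1/\gamma},\qquad
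Y=\Big[\frac{A\prod_k\mu_k^{\alpha_k}}{X(\mu)}\Big]^\gamma,\qquad
\pi_k=\frac{\alpha_kY}{\mu_k}.
\end{equation}
\end{proposition}
\begin{proof}See Appendix \ref{a:red}.\end{proof}

\subsection{The dynamics of factors across sectors}

Each owner follows the myopic rule of FFR. A unit of factor $k$ picks the velocity $v$ that maximizes $\nabla\pi_k\cdot v-\chi_k|v|^2/2$, where $\chi_k>0$. Hence
\begin{equation}\label{eq:pde}
\partial_t\mu_k=-\frac1{\chi_k}\nabla\cdot(\mu_k\nabla\pi_k),\quad k=1,\dots,N,\qquad \mu(0)=\mu^0 .
\end{equation}
Throughout, $\mu^0$ consists of strictly positive probability densities in $W^{1,d+1}(S)$, a space that contains $C^1(S)$. We write $\OO=(0,\infty)^N$.

\begin{definition}\label{def}
A \emph{classical solution} on $[0,T)$ is strictly positive, continuous in time with values in $W^{1,d+1}(S)$, and smooth for $t>0$. A \emph{weak solution} is a weakly continuous path of $N$-tuples of probability densities, defined for all $t\ge0$, with the following properties.
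\begin{enumerate}
\item[(a)] $\psi(\mu/\omega)\in L^2_{loc}([0,\infty);H^1(S))$ for every $\psi\in C_c^\infty(\OO)$. This defines $\mu_k\nabla\pi_k$, by the chain rule, where all factors are present. Elsewhere the flux is set to zero.
\item[(b)] System \eqref{eq:pde} holds in the sense of distributions.
\item[(c)] For $s=0$ and almost every $s>0$, and for every $t\ge s$,
\begin{equation}\label{eq:energy}
\log X(\mu(t))\ge\log X(\mu(s))+\int_s^t\sum_k\frac1{\chi_k}\int_S\mu_k|\nabla\pi_k|^2\,di\,dt' .
\end{equation}
\end{enumerate}
\end{definition}

To construct weak solutions we add an idiosyncratic noise of size $\eps$ and switch off directed moves where revenue is of order $\eps$. The precise system is \eqref{eq:reg}. We call its limits as $\eps\to0$ \emph{vanishing-noise solutions}.

\begin{theorem}[Existence, uniqueness, and bounds]\label{th:ex}
Under the assumptions of this section:
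\begin{enumerate}
\item[(i)] There is a unique maximal classical solution, defined on $[0,T^*)$. If $T^*<\infty$, then $\inf_{[0,T^*)\times S}Y=0$. If $N=1$, then $T^*=\infty$.
\item[(ii)] Every weak solution equals the classical solution on $[0,T^*)$.
\item[(iii)] Vanishing-noise solutions exist and are weak solutions. For almost every $t$ they satisfy
\begin{align*}
\max_k\Big\|\frac{\chi_k\mu_k(t)}{\alpha_k\omega}\Big\|_\infty&\le e\rho\,\max_k\Big\|\frac{\chi_k\mu_k^0}{\alpha_k\omega}\Big\|_\infty&&\text{if }\sigma>1,\\
X(\mu(t))^\gamma\max_k\frac{\|\pi_k(t)\|_\infty}{\chi_k}&\le\frac e\rho\,X(\mu^0)^\gamma\max_k\frac{\|\pi_k(0)\|_\infty}{\chi_k}&&\text{if }\sigma<1 .
\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices \ref{a:ex} and \ref{a:uniq}.\end{proof}

When $N=1$, the ratio $\mu_1/\omega$ stays within its initial range. When $N\ge2$ it need not. If $\mu^0$ is smooth, $\mu_1^0=\omega$ and $Y/\omega$ is not constant, then $\mu_1/\omega$ at once rises in some sectors and falls in others. The bounds in (iii) come instead from the index of Lemma \ref{le:index}.

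That lemma verifies the invariant-region conditions of Chueh et al.\ (1977). The idea of defining an invariant as a critical value comes from the theory of hydrodynamic reductions (Gibbons and Tsarev, 1996). The use of a scalar subsolution to prove regularity for a system follows Wiegner (1992) and Trokhimtchouk (2008). Bothe (2026) obtains global strong solutions for a class of Maxwell--Stefan systems from a compact invariant rectangle. Our invariant region is not compact in $\OO$, which is why we need weak solutions.

\section{Emergent macro properties}\label{sec:macro}

This section shows that the owners of all factors climb one common potential, and that they reach its maximum.

\subsection{Gradient flow representation}

Equip $N$-tuples of probability measures with the distance $d_\chi^2(\mu,\mu')=\sum_k\chi_kW_2^2(\mu_k,\mu_k')$, where $W_2$ is the quadratic Wasserstein distance. Extend $X$ to measures by applying \eqref{eq:short} to their absolutely continuous parts. The scheme of Jordan et al.\ (1998) reads
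\begin{equation}\label{eq:jko}
\mu^{j+1}\in\arg\max_\mu\Big\{\log X(\mu)-\frac{d_\chi^2(\mu,\mu^j)}{2\Delta t}\Big\}.
\end{equation}

\begin{theorem}[The gradient flow representation and JKO scheme]\label{th:jko}
Under the assumptions of Section \ref{sec:model}, $\pi_k$ is the first variation of $\log X$ with respect to $\mu_k$. Thus \eqref{eq:pde} is the gradient ascent of $\log X$ for $d_\chi$, and \eqref{eq:energy} is an equality on $[0,T^*)$. Maximizers in \eqref{eq:jko} exist. For any choice of them and any $T<T^*$,
\[
\lim_{\Delta t\to0}\ \max_{j\Delta t\le T}\|\mu^j-\mu(j\Delta t)\|_{TV}=0 .
\]
\end{theorem}
\begin{proof}See Appendix \ref{a:uniq}.\end{proof}

The proof needs no geodesic convexity. It combines a relative energy estimate with De Giorgi's interpolation, which Ducasse et al.\ (2021) apply to another cross-diffusion system. Related weak--strong arguments for other gradient flows appear in Heinze et al.\ (2026) and in arXiv:2612.37093. The latter also deduces convergence of the discrete scheme while a strong solution exists.

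\subsection{The long-run competitive equilibrium}

A long-run equilibrium is a continuous positive allocation at which every $\pi_k$ is constant across sectors. Let $\kappa>0$ be the first nonzero eigenvalue of $\phi\mapsto-\omega^{-1}\nabla\cdot(\omega\nabla\phi)$ on $S$. Set
\begin{equation}\label{eq:rate}
\lambda=\frac\kappa\Gamma,\qquad
\Gamma=\text{the largest eigenvalue of }\Big(\frac{\chi_k}{\alpha_k}\delta_{kl}+(\sigma-1)\sqrt{\chi_k\chi_l}\Big)_{k,l=1}^N .
\end{equation}
The matrix is positive definite because $\rho>0$.

\begin{theorem}[Global stability and efficiency]\label{th:long}
Under the assumptions of Section \ref{sec:model}:
\begin{enumerate}
\item[(i)] The unique long-run equilibrium is $\mu_1=\dots=\mu_N=\omega$, with $\pi_k=\alpha_k$. It is the unique maximizer of $X$, whose maximum is $X^{EQ}=(\int_SA^{\sigma-1}di)^{1/(\sigma-1)}$.
\item[(ii)] For every vanishing-noise solution there is $T<\infty$ such that $\mu$ is smooth and strictly positive on $[T,\infty)\times S$ and, for all $m\ge0$ and $t\ge T$,
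\[
\max_k\|\mu_k(t)-\omega\|_{C^m(S)}\le C_me^{-\lambda t},\qquad 0\le X^{EQ}-X(\mu(t))\le Ce^{-2\lambda t}.
\]
If $d=1$, the same holds for every weak solution.
\item[(iii)] If $\mu^0$ is close enough to equilibrium in $W^{1,d+1}(S)$, then $T^*=\infty$. For some such $\mu^0$, $\liminf_{t\to\infty}e^{\lambda t}\max_k\|\mu_k(t)-\omega\|_{L^1}>0$. Hence $\lambda$ is optimal.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{a:long}.\end{proof}

The time $T$ and the constants depend on the solution, but $\lambda$ does not. Along these paths, any concentration beyond the efficient one is transitory. This contrasts with de-C\'ordoba and Galiano (2019), whose capital--labour system has different laws of motion and forms patterns.

For $N=1$ and $\sigma<1$, exponential convergence in every dimension follows from Iacobelli et al.\ (2019), on which FFR build. For systems, Alasio et al.\ (2019), Beck et al.\ (2021) and Matthes and Parsch (2024) prove convergence for other energies when cross-diffusion is small. No smallness is assumed here. Our regularity argument adapts the excess decay method of Giaquinta and Struwe (1982), with a relative entropy as in Braukhoff et al.\ (2020). Our system is not uniformly parabolic, and when $\sigma<1$ we have no upper bound on the densities. The potential that replaces this bound is related to the time-integrated quantities used for reaction--diffusion systems (see Bouton et al., 2025).

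\subsection{The speed of adjustment with capital and labour}

For $N=2$ and $\beta=0$, put $g_k=\chi_k(\sigma-1+1/\alpha_k)$. Then
\[
\lambda=\frac{2\kappa}{g_1+g_2+\sqrt{(g_1-g_2)^2+4(\sigma-1)^2\chi_1\chi_2}} .
\]
As the labour friction $\chi_2$ tends to zero, $\lambda$ tends to $\kappa/g_1$. This is the rate that FFR find for their linearized dynamics. With two frictions, $\lambda<\min(\kappa/g_1,\kappa/g_2)$. The economy is therefore strictly slower than it would be with either friction alone, whether goods are substitutes or complements.

\section{Conclusions}\label{sec:concl}

With CES preferences and Cobb--Douglas technology, myopic reallocation leads to efficiency however many factors are slow. We have shown this for vanishing-noise solutions in every dimension and for all weak solutions on the circle.

The main open question is whether $T^*$ can be finite when $N\ge2$. If it can, uniqueness and convergence of the JKO scheme beyond $T^*$ remain to be settled. Sector-specific factor shares and increasing returns also lie outside our argument.

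\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Alasio, L., Ranetbauer, H., Schmidtchen, M., and Wolfram, M.-T. (2019). Trend to equilibrium for systems with small cross-diffusion. arXiv:1906.08060.

Amann, H. (1990). Dynamic theory of quasilinear parabolic equations II. \emph{Differential Integral Equations}, 3:13--75.

Ambrosio, L., Gigli, N., and Savar\'e, G. (2005). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser.

Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa}, 22:607--694.

Artzner, P., Simon, C. P., and Sonnenschein, H. (1986). Convergence of myopic firms to long-run equilibrium via the method of characteristics. In \emph{Models of Economic Dynamics}. Springer.

Beck, L., Matthes, D., and Zizza, M. (2021). Exponential convergence to equilibrium for coupled systems of nonlinear degenerate drift diffusion equations. arXiv:2112.05810.

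Bothe, D. (2026). Global strong solutions for Maxwell--Stefan diffusion with additive friction coefficients. arXiv:2609.06732.

Bouton, H., Desvillettes, L., and Dietert, H. (2025). Global strong solutions for the triangular Shigesada--Kawasaki--Teramoto cross-diffusion system in three dimensions and parabolic regularisation for increasing functions. arXiv:2503.08186.

Braukhoff, M., Raithel, C., and Zamponi, N. (2020). Partial H\"older regularity for bounded solutions of a class of cross-diffusion systems with entropy structure. arXiv:2007.03561.

Campanato, S. (1966). Equazioni paraboliche del secondo ordine e spazi $\mathcal L^{2,\theta}(\Omega,\delta)$. \emph{Ann. Mat. Pura Appl.}, 73:55--102.

Chueh, K. N., Conley, C. C., and Smoller, J. A. (1977). Positively invariant regions for systems of nonlinear diffusion equations. \emph{Indiana Univ. Math. J.}, 26:373--392.

de-C\'ordoba, G. F. and Galiano, G. (2019). An economic cross-diffusion mutualistic model for cities emergence. arXiv:1905.04008.

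DiPerna, R. J. and Lions, P.-L. (1989). Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.}, 98:511--547.

Ducasse, R., Santambrogio, F., and Yolda\c s, H. (2021). A cross-diffusion system obtained via (convex) relaxation in the JKO scheme. arXiv:2111.13764.

Fabbri, G., Fiaschi, D., and Ricci, C. (2025). The invisible hand as an emergent property. arXiv:2508.14498, version of November 2026.

Giaquinta, M. and Struwe, M. (1982). On the partial regularity of weak solutions of nonlinear parabolic systems. \emph{Math. Z.}, 179:437--451.

Gibbons, J. and Tsarev, S. P. (1996). Reductions of the Benney equations. \emph{Phys. Lett. A}, 211:19--24.

\emph{Gradient flows of quasiconvex energies: Existence and weak-strong uniqueness} (2026). arXiv:2612.37093.

Han, Q. and Lin, F. (2011). \emph{Elliptic Partial Differential Equations}, 2nd edition. AMS.

Heinze, G., Hopf, K., and Liero, M. (2026). Dissipative solutions for fibred Wasserstein gradient flows of Cahn--Hilliard-type energies. arXiv:2610.23718.

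Iacobelli, M., Patacchini, F. S., and Santambrogio, F. (2019). Weighted ultrafast diffusion equations: from well-posedness to long-time behaviour. \emph{Arch. Ration. Mech. Anal.}, 232:1165--1206.

Jordan, R., Kinderlehrer, D., and Otto, F. (1998). The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.}, 29:1--17.

Matthes, D. and Parsch, C. (2024). Convergence to equilibrium for cross diffusion systems with nonlocal interaction. arXiv:2406.10075.

Santambrogio, F. (2015). \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser.

Sonnenschein, H. (1982). Price dynamics based on the adjustment of firms. \emph{Amer. Econ. Rev.}, 72:1088--1096.

Trokhimtchouk, M. (2008). Everywhere regularity of certain types of parabolic systems. arXiv:0810.2577.

Wiegner, M. (1992). Global solutions to a class of strongly coupled parabolic systems. \emph{Math. Ann.}, 292:711--727.
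\par}

\appendix
\section{Proofs}\label{app}

\subsection{Reduction to a local system}\label{a:red}

\begin{proof}[Proof of Proposition \ref{pr:short}]
Marginal product pricing gives $\pi_k\mu_k=\alpha_kY$. If $\beta>0$, the mobile factor has a single price, so $L$ is proportional to $Y$, and $L=Y$ because both have mass one. CES demand gives $Y=(x/X)^{(\sigma-1)/\sigma}$. Substituting the production function and using $\sigma/(\sigma-1)-\beta=1/\gamma$ gives the formula for $Y$. The condition $\int_SY\,di=1$ then determines $X$.
\end{proof}

From now on, spatial integrals and averages are taken with respect to $\omega\,di$. We write $\dv J=\omega^{-1}\nabla\cdot(\omega J)$ and $\Delta=\dv\nabla$. Put $\theta=\gamma(1-\beta)=1-1/\rho<1$, and note that $(1-\theta)/\gamma=1/(\sigma-1)$. Define
\[
\bar z_k=\frac{\chi_k}{\alpha_k},\quad z_k=\bar z_k\frac{\mu_k}{\omega},\quad
y(z)=\prod_k\Big(\frac{z_k}{\bar z_k}\Big)^{\gamma\alpha_k},\quad w_k=\frac y{z_k},\quad f=\frac y\gamma,\quad E=\int y .
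\]
Then $\int z=\bar z$, $X=X^{EQ}E^{1/\gamma}$, $Y=\omega y/E$ and $\pi_k=\chi_kw_k/E$. The map $z\mapsto w$ is affine and invertible in logarithms, so it is a diffeomorphism of $\OO$. Moreover $\partial_kf=\alpha_kw_k$ and
\[
D^2f(\xi,\xi)=-y\,q(\xi/z),\qquad q(\eta)=\sum_k\alpha_k\eta_k^2-\gamma\Big(\sum_k\alpha_k\eta_k\Big)^2,
\]
with division componentwise. Since $\theta<1$, the form $q$ is positive definite, so $f$ is strictly concave. Write $\br u=\min(|u|,|u|^2)$. For $c$ in a compact subset of $\OO$ and all $z\ge0$,
\begin{equation}\label{eq:H}
H(z|c):=f(c)+Df(c)(z-c)-f(z)\ge\frac{\br{z-c}}C,\qquad \int H(z|\bar z)=\frac{1-E}\gamma .
\end{equation}

By \eqref{eq:H} and \eqref{eq:energy}, $E$ stays between $E(0)$ and $1$. As in FFR, we pass to the clock $\int_0^tdt'/E$, which is a bi-Lipschitz change of time. We call the new time $t$ again. System \eqref{eq:pde} becomes
\[
\partial_tz_k=-\dv(z_k\nabla w_k),\quad\text{that is,}\quad \partial_tz=\dv(M\nabla z),\qquad M=(I-\gamma\mathbf 1\alpha^{\mathsf T})\diag(w).
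\]
By the chain rule for monotone functions, \eqref{eq:energy} is equivalent to
\begin{equation}\label{eq:energy2}
\GG(z(t))\ge\GG(z(s))+\int_s^t\II(z),\qquad \GG=\int f(z),\quad \II=\sum_k\alpha_k\int z_k|\nabla w_k|^2 .
\end{equation}
The matrix $\BB=\diag(\alpha)+(\sigma-1)\alpha\alpha^{\mathsf T}$ is positive definite because $\rho>0$. Using $\BB\mathbf 1=\rho\alpha$, we find
\begin{equation}\label{eq:BM}
\BB M=\diag(\alpha_kw_k),\qquad \alpha^{\mathsf T}M=\frac{Dy}{\sigma-1}.
\end{equation}
So $M$ is self-adjoint and positive for the scalar product given by $\BB$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Set $\zeta_\eps=\zeta(y/\eps)$ and $\zeta_0=1$. For $\eps\in[0,1]$ the regularized system is
\begin{equation}\label{eq:reg}
\partial_tz=\dv(M_\eps(z)\nabla z),\qquad M_\eps=\zeta_\eps M+\eps I,\qquad z(0)=z^0 .
\end{equation}
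The matrix $\BB M_\eps$ is symmetric, positive definite and continuous on $[0,1]\times\OO$. A vanishing-noise solution is a limit of solutions of \eqref{eq:reg} along a sequence $\eps\downarrow0$, weakly in $L^2(S)$ at each time, read in the original clock. Constants $C$ may depend on $z^0$ and on the parameters, but not on $\eps$.

We use three strictly convex functions $\Phi$, listed with $G^0=D^2\Phi(\nabla z,M\nabla z)$:
\[
\begin{array}{ll}
\Phi_1=\tfrac12\BB z\cdot z,& G_1^0=\sum_k\alpha_kw_k|\nabla z_k|^2,\\[2pt]
\Phi_2=\sum_k\alpha_kz_k\log z_k,\qquad& G_2^0=y\,q(\nabla\log z),\\[2pt]
\Phi_3=-f,& G_3^0=\sum_k\alpha_kz_k|\nabla w_k|^2 .
\end{array}
\]
Along classical solutions of \eqref{eq:reg}, $\frac d{dt}\int\Phi=-\int G$, where $G=\zeta_\eps G^0+\eps D^2\Phi(\nabla z,\nabla z)$. Since $\int\Phi(z)\ge\Phi(\bar z)$,
\begin{equation}\label{eq:apriori}
\sup_t\|z(t)\|_{L^2}+\iint(G_1+G_2+G_3)\le C .
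\end{equation}
Where $z$ lies in a compact set $K\subset\OO$, each $G$ is at least $|\nabla z|^2/C_K$.

Let $Q_r(t,i)=(t-r^2,t]\times B_r(i)$, for $r\le1$, in the periodic extension. Rescaling $Q_r$ to $Q_1$ preserves \eqref{eq:reg}, and the rescaled weights form a precompact family of smooth positive functions. We use four standard facts.
\begin{enumerate}
\item[(F1)] For data in $W^{1,d+1}$ with values in $\OO$, \eqref{eq:reg} has a unique maximal classical solution. The existence time is lower semicontinuous in the data, and the solution depends continuously on time and data in $W^{1,d+1}$ (Amann, 1990; here there are no boundary conditions).
\item[(F2)] A H\"older continuous solution of \eqref{eq:reg} in $L^2H^1(Q_1)$, with values in a compact $K\subset\OO$, is smooth. For every constant $c$, $\|z-c\|_{C^m(Q_{1/2})}\le C\|z-c\|_{L^2(Q_1)}$, where $C$ depends on $m$, $K$ and the H\"older norm. This is the iterated interior Schauder estimate (Campanato, 1966).
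\item[(F3)] If $1/C\le a(t,i)\le C$, the fundamental solution of $\partial_t-\dv(a\nabla\,\cdot)$ has a Gaussian lower bound on bounded time intervals, with constants independent of the regularity of $a$ (Aronson, 1968).
\item[(F4)] If $-\Delta V\le C$ in $B_\varrho$, then $\sup_{B_{\varrho/2}}V\le C'(\varrho^{-d}\|V\|_{L^1(B_\varrho)}+\varrho^2)$ (Han and Lin, 2011, Theorem 4.1).
\end{enumerate}
A classical solution is H\"older continuous in space, with exponent $b=1/(d+1)$. Mollifying the equation at scale $|t-s|^{1/2}$ gives exponent $b/2$ in time. Applying (F2) on cylinders of radius $\sqrt t/2$ then gives, for small $t$,
\begin{equation}\label{eq:k}
\mathsf k(t):=\|\partial_tz(t)\|_\infty+\|\nabla z(t)\|_\infty^2\le Ct^{b/2-1},
\end{equation}
which is integrable at zero.

\subsection{The maximum principle}

For $z\in\OO$ define
\[
R(z)=\min_\ell g(\ell,z),\qquad g(\ell,z)=\frac1\gamma\log\ell-\sum_k\alpha_k\log|\ell-z_k| .
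\]
The minimum is over $\ell>\max_kz_k$ if $\sigma>1$, and over $0<\ell<\min_kz_k$ if $\sigma<1$.

\begin{lemma}[An invariant index]\label{le:index}
The minimizer $\ell(z)$ is unique, and $\ell$ and $R$ are smooth. Moreover:
\begin{enumerate}
\item[(a)] $DR\,M=(y/\ell)\,DR$.
\item[(b)] If $\xi\ne0$ and $DR\,\xi=0$, then $D^2R(\xi,M\xi)>0$ and $D^2R(\xi,\xi)>0$.
\item[(c)] If $\sigma>1$, then $|z|_\infty\le e^{(\sigma-1)R}\le e\rho|z|_\infty$. If $\sigma<1$, then $|w|_\infty\le c_0e^{-\gamma R}\le(e/\rho)|w|_\infty$, where $c_0=\prod_k\bar z_k^{-\gamma\alpha_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g$ tends to $+\infty$ at both ends of the interval. With $b_k=\alpha_k/(\ell-z_k)^2$, we have $\partial_\ell(\ell\,\partial_\ell g)=b\cdot z>0$. So there is exactly one critical point, and it is nondegenerate. At that point
\begin{equation}\label{eq:crit}
\sum_k\frac{\alpha_k\ell}{\ell-z_k}=\frac1\gamma,\qquad \partial_kR=\frac{\alpha_k}{\ell-z_k}.
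\end{equation}

(a) By \eqref{eq:crit},
\[
(DR\,M)_k=\frac y{z_k}\Big(\frac{\alpha_k}{\ell-z_k}-\frac{\alpha_k}\ell\Big)=\frac y\ell\,\partial_kR .
\]

(b) Differentiating \eqref{eq:crit} gives $D\ell\,\xi=\ell\,(b\cdot\xi)/(b\cdot z)$ and
\[
D^2R(\xi,\eta)=\sum_kb_k\xi_k\eta_k-\ell\,\frac{(b\cdot\xi)(b\cdot\eta)}{b\cdot z}.
\]
Take $\eta=M\xi$. By (a), $DR\,\eta=0$, which reads $\ell\,b\cdot\eta=\sum_kb_kz_k\eta_k$. Hence $D^2R(\xi,\eta)$ is $b\cdot z$ times the covariance of $\xi/z$ and $\eta$ under the probabilities $b_kz_k/(b\cdot z)$. Since $\eta_k-y\xi_k/z_k$ does not depend on $k$,
\[
D^2R(\xi,M\xi)=y\,(b\cdot z)\operatorname{Var}(\xi/z).
\]
The variance vanishes only if $\xi$ is parallel to $z$. This is excluded, because $DR\,z=1/(\sigma-1)\ne0$. Finally, $M$ preserves $\ker DR$ and has positive eigenvalues, so
\[
D^2R(\xi,\xi)=2\int_0^\infty D^2R(e^{-sM}\xi,Me^{-sM}\xi)\,ds>0 .
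\]

(c) If $\sigma>1$, then $(\sigma-1)g\ge\log\ell$, which gives the lower bound. The choice $\ell=\rho|z|_\infty$ gives the upper bound with constant $\rho(\rho/(\rho-1))^{\rho-1}\le e\rho$. If $\sigma<1$, then $c_0e^{-\gamma g}=y(z-\ell\mathbf 1)/\ell\ge y(z)/\min_kz_k$. The choice $\ell=\rho\min_kz_k$ gives the upper bound with constant $\rho^{-1}(1-\rho)^{1-1/\rho}\le e/\rho$.
\end{proof}

Let $z$ be a classical solution of \eqref{eq:reg} with values in a compact $K\subset\OO$. Put $a=\zeta_\eps y/\ell+\eps$ and $\Psi=e^{\Lambda R}$. Then $D\Psi M_\eps=aD\Psi$ and
\[
D^2\Psi(\xi,M_\eps\xi)=\Lambda\Psi\big[D^2R(\xi,M_\eps\xi)+\Lambda a(DR\,\xi)^2\big].
\]
By (b) and compactness, this form is positive definite on $K$ when $\Lambda$ is large. Hence
\begin{equation}\label{eq:sub}
\partial_t\Psi(z)-\dv(a\nabla\Psi(z))\le-|\nabla z|^2/C_K .
\end{equation}
By the scalar maximum principle on compact time intervals, every classical solution of \eqref{eq:reg} takes values in
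\[
\Omega=\{z\in\OO:R(z)\le\max_SR(z^0)\}.
\]
If $\sigma>1$, then $z$ is bounded on $\Omega$. If $\sigma<1$, then $w$ is bounded on $\Omega$, so $z_k\ge y/C$ and $y\le Cy^\theta$. In both cases,
\begin{equation}\label{eq:Omega}
y\le C\text{ on }\Omega,\qquad \Omega\cap\{y\ge\delta\}\text{ is a compact subset of }\OO\text{ for every }\delta>0 .
\end{equation}
For the second claim, a lower bound on $y$ turns upper bounds on $z$ into lower bounds if $\gamma>0$, and lower bounds into upper bounds if $\gamma<0$.

\subsection{Regularity from small mean deviations}

For $\sigma<1$ define
\[
\Sigma(z)=(1-\sigma)\,\alpha\cdot z,\qquad P(z)=\int_0^{y(z)}\zeta(u/\eps)\,du-\eps\Sigma(z),
\]
with $P=y$ if $\eps=0$. By \eqref{eq:BM}, $\partial_t\Sigma(z)=-\Delta P(z)$. Also $P\le y$, and $|P(z)-P(c)|\le C|z-c|$ for $z\in\Omega$ and $c$ in a compact subset of $\OO$.

\begin{lemma}[Running maxima]\label{le:run}
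Let $\sigma<1$ and let $z$ be a classical solution of \eqref{eq:reg}. On $[t_1,t]$ times an open set, let $U$ be continuous in time with values in $C^2$ and differentiable in time after $t_1$. Suppose that $-\Delta U\le\Sigma(z)$ and $\partial_tU\le y(z)-3/4$, and set
\[
V=\max_{t_1\le s\le t}\big[U(s)-(t-s)/2\big].
\]
If $t_1$ is the initial time, or if the maximum is nowhere attained at $t_1$, then $-\Delta V\le C$ in distributions.
\end{lemma}

\begin{proof}
The function $V$ is locally semiconvex. So it is twice differentiable almost everywhere, and the singular part of its Hessian is nonnegative. At a point $i$ of twice differentiability, with maximizer $s$, the function $V-U(s)$ has a minimum. Therefore $-\Delta V(i)\le\Sigma(z(s,i))$. If $s$ is the initial time, this is bounded. Otherwise $s>t_1$ and $\partial_tU(s,i)\ge-1/2$. Then $y(z(s,i))\ge1/4$, and \eqref{eq:Omega} bounds $z(s,i)$.
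\end{proof}

The next lemma applies in two settings.
\begin{enumerate}
\item[(I)] $K\subset\OO$ is compact, $\eps\in[0,1]$, and $|z|\le L$. Here every pair $(Q_r,c)$ is called \emph{tame}.
\item[(II)] $\sigma<1$, $K\subset\OO$ is a closed ball centred at $\bar z$, and $\eps\le\eps_0$, where $K$ and $\eps_0$ are so small that $P\ge3/4$ on $K$. Here $(Q_r,c)$ is \emph{tame} if there is a smooth $U$ on $Q_r$ with
\begin{equation}\label{eq:tame}
-\Delta U=\Sigma(z)-\Sigma(c),\qquad\partial_tU=P(z)-P(c),\qquad|U|\le r^2/9 .
\end{equation}
\end{enumerate}

\begin{lemma}[Small deviations]\label{le:reg}
In either setting, let $K'$ be a compact subset of the interior of $K$. There are $\eta_0,b,C>0$, independent of $\eps$, with the following property. Let $z$ be a classical solution of \eqref{eq:reg} that is smooth on the closure of $Q_r=Q_r(t,i)$. If $c\in K'$, $(Q_r,c)$ is tame, and $\fint_{Q_r}\br{z-c}\le\eta^2$ with $0<\eta\le\eta_0$, then
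\[
|z(t,i)-c|\le C\eta,\qquad \fint_{Q_\varrho}|z-z(t,i)|\le C\eta(\varrho/r)^b\quad(0<\varrho\le r).
\]
\end{lemma}

If the lemma applies at every point of a set, with radii bounded below, then $z$ has a uniform H\"older bound there. Indeed, $Q_\varrho(t',i')\subset Q_{2\varrho}(t,i)$ when $t'\le t$ and the two points are at parabolic distance $\varrho$.

\begin{proof}
We find $\vartheta\in(0,1/8]$ such that the following holds for $c\in K$ and small $\eta$. If $(Q_r,c)$ is tame and $\fint_{Q_r}\br{z-c}\le\eta^2$, then there is $c'$ with
\begin{equation}\label{eq:decay}
|c'-c|\le C\eta,\qquad\fint_{Q_{\vartheta r}}\br{z-c'}\le\eta^2/4,\qquad(Q_{\vartheta r},c')\text{ tame}.
\end{equation}
The lemma follows by iteration, since the successive centres stay in $K$ and converge geometrically to $z(t,i)$. Rescale so that $Q_r=Q_1(0,0)$.

\emph{Step 1: an energy estimate.} Take $\Phi=\Phi_2$ if $\sigma>1$ and $\Phi=\Phi_3$ if $\sigma<1$. Let $\Phi_c$ be $\Phi$ minus its tangent plane at $c$. On $\Omega$ the function $\Phi$ is bounded, so $\Phi_c$ is comparable to $\br{z-c}$. Moreover
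\begin{equation}\label{eq:flux}
|D\Phi_c\,M\nabla z|^2\le C\br{z-c}G^0,\qquad|M\nabla z|^2\le C(1+|z|)G^0 .
\end{equation}
For $\sigma>1$ this follows from $|M\nabla z|^2\le CyG^0$ and the boundedness of $y|\log z|^2$ on $\Omega$. For $\sigma<1$ it follows from $(M\nabla z)_k=-z_k\nabla w_k$ and the boundedness of $w$. Test
\[
\partial_t\Phi_c=\dv(\zeta_\eps D\Phi_c\,M\nabla z)+\eps\Delta\Phi_c-G
\]
with the square of a cutoff, and use Young's inequality. This gives
\begin{equation}\label{eq:cacc}
\sup_{-(7/8)^2<t\le0}\int_{B_{7/8}}\br{z-c}+\iint_{Q_{7/8}}G\le C\eta^2 .
\end{equation}
Fix $\delta>0$ with $3\delta<\operatorname{dist}(K,\partial\OO)$. By \eqref{eq:cacc}, $\min(|z-c|,2\delta)/\eta$ is bounded in $L^\infty L^2\cap L^2H^1$, and hence in $L^{2+4/d}(Q_{7/8})$. So the set $F=\{|z-c|>\delta/2\}\cap Q_{7/8}$ has measure $O(\eta^{2+4/d})$.

\emph{Step 2: the mass on $F$.} We claim that, uniformly as $\eta\to0$,
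\begin{equation}\label{eq:bad}
\iint_{F\cap Q_{1/4}}(1+|z|)=o(\eta^2).
\end{equation}
In setting (I) this is immediate.

In setting (II), subtract from $U$ the time-independent $\Delta$-harmonic function on $B_{7/8}$ with the boundary values of $U(0)$. Call the result $U'$. By \eqref{eq:cacc}, $\|z(t)-c\|_{L^1(B_{7/8})}\le C\eta$. The first equation in \eqref{eq:tame} gives $\|U'(0)\|_{L^1}\le C\eta$, and the second then gives
\[
\int_{B_{7/8}}\ \sup_{-3/4\le s\le0}|U'(s)|\le C\eta .
\]
For $t\in(-1/4,0]$, apply Lemma \ref{le:run} to $U'$ with $t_1=t-1/2$. The maximum is not attained at $t_1$, because $U'$ oscillates in time by at most $2/9<1/4$. We also have $-\Delta(-U')\le\Sigma(c)$. Applying (F4), with $\varrho=\eta^{1/(d+2)}$, to $V\ge U'(t)$ and to $-U'(t)$ gives
\begin{equation}\label{eq:Usmall}
|U'|\le\varkappa:=C\eta^{2/(d+2)}\quad\text{on }Q_{1/2}.
\end{equation}
Put $W=U'+2\varkappa$, so that $\varkappa\le W\le3\varkappa$. For bounded $\phi\in H^1_0(B_{1/2})$, integration by parts gives $\int(-\Delta W)\phi^2/W\le\int|\nabla\phi|^2$. Hence
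\[
\int\Sigma(z)\phi^2\le3\varkappa\int|\nabla\phi|^2+3\Sigma(c)\int\phi^2 .
\]
Take $\phi=\phi_0(i)\phi_1(z-c)$. Here $\phi_0$ is a cutoff equal to one on $B_{1/4}$, and $\phi_1(u)$ is zero for $|u|\le\delta/2$ and one for $|u|\ge\delta$. After integration in time, the right side is at most $C\varkappa\eta^2+C|F|$. This proves \eqref{eq:bad}.

\emph{Step 3: linearization.} Consider any sequence of such configurations with $\eta_j\to0$. Along a subsequence, $c_j\to c$, $\eps_j\to\eps$, and the weights converge smoothly. Set
\[
u_j=(z_j-c_j)/\eta_j,\qquad v_j=\phi_2(z_j-c_j)\,u_j,
\]
where the cutoff $\phi_2(u)$ is one for $|u|\le\delta$ and zero for $|u|\ge2\delta$. On $Q_{1/4}$, the $v_j$ are bounded in $L^2H^1\cap L^{2+4/d}$, and $u_j-v_j\to0$ in $L^1$ by \eqref{eq:bad}. The equation is
\[
\partial_tu_j=\dv(\eta_j^{-1}\zeta_{\eps_j}M\nabla z_j)+\eps_j\Delta u_j .
\]
Off $F_j$, the flux in parentheses is $\zeta_{\eps_j}M(z_j)\nabla v_j$. On $F_j$ it tends to zero in $L^1$, by \eqref{eq:flux}, \eqref{eq:cacc} and \eqref{eq:bad}.

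Spatial mollifications of $u_j$ therefore have time derivatives bounded in $L^1$. With the $L^2H^1$ bound, this makes $v_j$ precompact in $L^1(Q_{1/8})$, and hence in $L^2(Q_{1/8})$. Since $z_j\to c$ in measure, any weak limit $v$ solves $\partial_tv=M_\eps(c)\Delta v$ on $Q_{1/4}$. This system splits into scalar heat equations. Thus $|v(0,0)|\le C_0$ and $|v-v(0,0)|\le C_0\vartheta$ on $Q_\vartheta$, where $C_0$ depends neither on $\vartheta$ nor on the sequence.

With $c_j'=c_j+\eta_jv(0,0)$, and using \eqref{eq:bad} again, we get along a subsequence
\[
\limsup_j\eta_j^{-2}\fint_{Q_\vartheta}\br{z_j-c'_j}\le C_0^2\vartheta^2 .
\]
Choose $\vartheta$ with $C_0\vartheta<1/2$. Arguing by contradiction, the first two claims in \eqref{eq:decay} hold for small $\eta$.

\emph{Step 4: tameness in setting (II).} Let $-\Delta\varphi=1$ in $B_1$, with zero boundary values. The function
\[
U'+(\Sigma(c)-\Sigma(c'))\varphi+(P(c)-P(c'))t
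\]
solves the equations in \eqref{eq:tame} for $c'$. By \eqref{eq:Usmall}, it is bounded on $Q_\vartheta$ by $\varkappa+C\eta$, which is at most $\vartheta^2/9$ for small $\eta$.
\end{proof}

\subsection{Existence}\label{a:ex}

\begin{lemma}[Continuation]\label{le:cont}
A classical solution of \eqref{eq:reg} on $[0,T)$, $T<\infty$, with values in a compact subset of $\OO$, extends beyond $T$.
\end{lemma}

\begin{proof}
Fix $(t,i)$ with $T/2\le t<T$. Let $\mathcal K$ be the fundamental solution, with pole $(t,i)$, of the operator in \eqref{eq:sub}. Since $\Psi(z)$ is bounded, Duhamel's formula gives $\int_{T/4}^t\int\mathcal K|\nabla z|^2\le C$.

Let $\delta\in(0,1/2)$ and $Q'_r=(t-r^2,t-\delta r^2)\times B_r(i)$. By (F3), $\mathcal K\ge r^{-d}/C_\delta$ on $Q'_r$. Fix $r_1\le1$ with $r_1^2<T/4$. The sets $Q'_r$ with $r=r_1\delta^{j/2}$, $j\ge0$, are disjoint. So one of them, with $j$ bounded independently of $(t,i)$, satisfies $r^{-d}\iint_{Q'_r}|\nabla z|^2\le\delta$.

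Poincar\'e's inequality controls $z$ minus a smoothly weighted spatial mean, and the equation controls the variation of that mean in time. Hence $\fint_{Q_r'}|z-c|^2\le C\delta$ for some $c$ in the convex hull of the range of $z$. As $z$ is bounded, also $\fint_{Q_r}|z-c|^2\le C\delta$. For small $\delta$, Lemma \ref{le:reg} in setting (I) gives a H\"older bound up to $T$. Then (F2) bounds all derivatives, and (F1) restarts the solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ex}(i) and (iii)]
Part (i) follows from (F1), \eqref{eq:Omega} and Lemma \ref{le:cont}. If $N=1$, the scalar maximum principle keeps $z$ in its initial range. We prove (iii) in four steps.

\emph{Step 1: the solutions $z^\eps$ are global for $\eps>0$.} Choose a box $[1/L,L]^N$, depending on $\eps$, that contains $\Omega\cap\{y\ge\eps\}$ and the range of $z^0$. Wherever $z^\eps$ is outside the box, $M_\eps=\eps I$. Testing equation $k$ with $(z_k^\eps-L)_+$ and $(1/L-z_k^\eps)_+$ shows that $z^\eps$ stays in the box. Lemma \ref{le:cont} applies.

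\emph{Step 2: compactness.} We work on bounded time intervals. By \eqref{eq:apriori}, $\eps\nabla z^\eps\to0$ in $L^2$, and $\zeta_\eps M\nabla z^\eps$ is $\sqrt{y(z^\eps)}$ times a field bounded in $L^2$. So, along a subsequence, $z^\eps(t)\rightharpoonup z(t)$ in $L^2$ for every $t$, with $z$ weakly continuous. The fluxes converge weakly in $L^2$ to some $J$, and $\partial_tz=\dv J$.

For $\psi\in C_c^\infty(\OO)$, the functions $\psi(z^\eps)$ are bounded in $L^2H^1$, and their time derivatives are bounded in $L^2H^{-1}+L^1$. By the Aubin--Lions lemma and a diagonal argument, all of them converge almost everywhere. Thus there is a set $\mathcal A$ on which $z^\eps\to z\in\OO$, and off which $z^\eps$ eventually leaves every compact subset of $\OO$. Off $\mathcal A$ we have $y(z^\eps)\to0$, by \eqref{eq:Omega}.

Put $\hat z=z1_{\mathcal A}$. Let $h=\sqrt{y(z)}$ on $\mathcal A$ and $h=0$ elsewhere. Then $\psi(\hat z)\in L^2H^1$, and $\psi(z^\eps)\nabla z^\eps\rightharpoonup\psi(\hat z)\nabla\hat z$. It follows that $J=hJ'$ for some $J'\in L^2$, and that $J=M\nabla\hat z$ on $\mathcal A$. Letting cutoffs $\psi$ increase to one gives, on every time interval,
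\begin{equation}\label{eq:lsc}
\iint_{\mathcal A}G^0_j(\hat z)\le\liminf_\eps\iint G_j(z^\eps),\qquad j=1,3 .
\end{equation}

\emph{Step 3: strong convergence.} If $\sigma<1$, then $|z^\eps|\to\infty$ off $\mathcal A$. So $\mathcal A$ has full measure, by Fatou's lemma.

If $\sigma>1$, we must exclude oscillations off $\mathcal A$. We use a commutator argument in the manner of DiPerna and Lions (1989). Let $h^\eps=(\sqrt{y(z^\eps)}-\sqrt{2\eps})_+$. Since $z^\eps$ is bounded, the estimate on $G_2$ bounds $h^\eps$ and $h^\eps z^\eps$ in $L^2H^1$. Hence $h,hz\in L^2H^1$. By locality of weak derivatives, $\nabla(hz)-z\nabla h=h\nabla\hat z$ on $\mathcal A$.

Let $\varphi_\delta$ be an even mollifier, and put $z_\delta=\omega^{-1}\varphi_\delta*(\omega z)$ and $T_\delta z=\varphi_\delta*z_\delta$, with ordinary convolutions. Then
\[
\frac d{dt}\int\Phi_1(z_\delta)=-\int\BB J':h\nabla T_\delta z .
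\]
The operators $T_\delta$ are uniformly bounded on $H^1$. Their kernels $k_\delta(i,i')$ vanish for $|i-i'|>2\delta$ and have gradients $O(\delta^{-d-1})$. Therefore
\[
\big(h\nabla T_\delta z-\nabla T_\delta(hz)\big)(i)=\int\nabla_ik_\delta(i,i')\,(h(i)-h(i'))\,z(i')
\]
has $L^2$ norm at most $C\|z\|_\infty\|\nabla h\|_{L^2}$. So $h\nabla T_\delta z=\nabla(hT_\delta z)-T_\delta z\,\nabla h$ is bounded in $L^2$, and it converges weakly to $\nabla(hz)-z\nabla h$. We obtain
\[
\int\Phi_1(z(t))+\int_0^t\!\!\int 1_{\mathcal A}\,G_1^0(\hat z)=\int\Phi_1(z^0).
\]
Compare this with the identity for $z^\eps$, using \eqref{eq:lsc}. It gives $\limsup\int\Phi_1(z^\eps(t))\le\int\Phi_1(z(t))$. Hence $z^\eps(t)\to z(t)$ strongly in $L^2$.

\emph{Step 4: conclusion.} In both cases we may now assume $z^\eps\to z$ almost everywhere. So $\mathcal A=\{z\in\OO\}$, and (a) and (b) of Definition \ref{def} hold. As $y$ is bounded, $\GG(z^\eps(s))\to\GG(z(s))$ for almost every $s$. Concavity gives $\GG(z(t))\ge\limsup\GG(z^\eps(t))$ for every $t$. With \eqref{eq:lsc}, this proves \eqref{eq:energy2}. The stated bounds hold for $z^\eps$ by Lemma \ref{le:index}(c), and they pass to the limit.
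\end{proof}

\subsection{Uniqueness and the JKO scheme}\label{a:uniq}

Let $\tilde z$ be the classical solution for $\eps=0$, on a compact time interval. Put $\tilde w=w(\tilde z)$ and $\tilde\nu=\tilde z\omega$, and let $\mathsf k$ be as in \eqref{eq:k}. For a vector of nonnegative measures $\nu=z\omega+\nu^s$ with singular part $\nu^s$, write $\GG(\nu)=\GG(z)$ and
\begin{align*}
\RE(\nu,t)&=\GG(\tilde z)-\GG(\nu)+\sum_k\alpha_k\int\tilde w_k\,d(\nu_k-\tilde\nu_k)=\int H(z|\tilde z)+\sum_k\alpha_k\int\tilde w_k\,d\nu_k^s,\\
\mathcal L(\nu,t)&=\sum_k\alpha_k\Big[\int\partial_t\tilde w_k\,d(\nu_k-\tilde\nu_k)+\frac12\int|\nabla\tilde w_k|^2d\nu_k\Big].
\end{align*}
Suppose that $\nu(t)$ starts at $\tilde\nu(0)$ and solves continuity equations with velocities $v_k$. Test them with $\tilde w_k$, and use $\frac d{dt}\GG(\tilde z)=\sum_k\alpha_k\int\tilde w_k\partial_t\tilde z_k$ and Young's inequality. This gives
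\begin{equation}\label{eq:rel}
\RE(\nu(t),t)\le\GG(\nu(0))-\GG(\nu(t))+\int_0^t\Big[\mathcal L(\nu(s),s)+\frac12\sum_k\alpha_k\int|v_k|^2d\nu_k\Big]ds .
\end{equation}

\begin{lemma}[Relative energy]\label{le:rel}
If $\psi(z)\in H^1(S)$ for all $\psi\in C_c^\infty(\OO)$, then $\mathcal L(\nu,t)-\frac12\II(z)\le C\mathsf k(t)\RE(\nu,t)$.
\end{lemma}

\begin{proof}
The singular part contributes at most $C\mathsf k\,|\nu^s|(S)\le C\mathsf k\RE$, so we may ignore it. Let $3\delta$ be less than the distance from the range of $\tilde z$ to $\partial\OO$. With the cutoff $\phi_2$ used above, set $\Theta_k=\phi_2(z-\tilde z)(w_k(z)-\tilde w_k)\in H^1$. Write $v_k=\nabla w_k(z)$ and $\tilde v_k=\nabla\tilde w_k$. The symmetry of $D^2f$ and Taylor's formula give
\[
\sum_k\alpha_k\partial_t\tilde w_k(z_k-\tilde z_k)=D^2f(\tilde z)(\partial_t\tilde z,z-\tilde z)=\sum_k\alpha_k\Theta_k\partial_t\tilde z_k+O(\mathsf k\br{z-\tilde z}).
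\]
Also $\int\Theta_k\partial_t\tilde z_k=\int\tilde z_k\tilde v_k\cdot\nabla\Theta_k$. By \eqref{eq:H}, it suffices to bound
\[
\sum_k\alpha_k\Big[\tilde z_k\tilde v_k\cdot\nabla\Theta_k+\tfrac12z_k|\tilde v_k|^2-\tfrac12z_k|v_k|^2\Big]
\]
pointwise by $C\mathsf k\br{z-\tilde z}$. Where $|z-\tilde z|<\delta$, the bracket equals
\[
-\tfrac12z_k|v_k-\tilde v_k|^2-(z_k-\tilde z_k)\,\tilde v_k\cdot(v_k-\tilde v_k)\le C\mathsf k|z-\tilde z|^2 .
\]
Elsewhere $|\nabla\Theta_k|^2\le C\sum_lz_l|v_l|^2+C\mathsf k$. By Young's inequality the sum is then at most $C\mathsf k(1+|z|)\le C\mathsf k\br{z-\tilde z}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ex}(ii)]
For a weak solution, \eqref{eq:rel}, \eqref{eq:energy2} and Lemma \ref{le:rel} give $\RE(t)\le C\int_0^t\mathsf k\RE$. The function $\RE$ is bounded and $\mathsf k$ is integrable. So $\RE=0$, by Gronwall's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:jko}]
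The first variation follows by differentiating \eqref{eq:short}, and the equality in \eqref{eq:energy} by integrating by parts. For the scheme put $\nu_k=\bar z_k\mu_k$, so that $d_\chi^2=\sum_k\alpha_kW_2^2(\nu_k,\nu_k')$. The function $-f$ is convex and lower semicontinuous on $[0,\infty)^N$, with zero recession function. So $\GG$ is concave and weakly upper semicontinuous. Since $\log X$ is an increasing function of $\GG$, maximizers exist.

\emph{Step 1: the change of clock.} The derivative of $\log X$ with respect to $\GG$ is $1/E$. Hence $\nu^{j+1}$ also maximizes
\begin{equation}\label{eq:step}
\GG(\nu)-\frac{d_\chi^2(\nu,\nu^j)}{2\tau}
\end{equation}
for $\tau=\tau_j:=\Delta t/E(\nu^{j+1})$. Otherwise, as $\GG$ and $-d_\chi^2$ are concave, mixing in a little of a better competitor would improve \eqref{eq:jko}. The values $E(\nu^j)$ lie between $E(0)$ and $1$, so $\tau_j$ is comparable to $\Delta t$. Set $t_j=\sum_{l<j}\tau_l$.

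\emph{Step 2: optimality.} Let $\nu=z\omega+\nu^s$ maximize \eqref{eq:step} for some $\tau>0$. Then $z\in\OO$ almost everywhere. If $\sigma<1$, this is because $\GG(\nu)$ is finite. If $\sigma>1$ and it failed, mixing in a fraction $\delta$ of $\bar z\omega$ would gain an amount of order $\delta^\theta$ at cost $O(\delta)$.

The Kantorovich potential $\varphi_k$ from $\nu_k$ to $\nu_k^j$ is therefore unique up to a constant. It is Lipschitz, and it is the first variation of $W_2^2/2$ (Santambrogio, 2015, Section 7.2). Vary $z_k$ by bounded functions of mean zero, supported where $z$ lies in a compact subset of $\OO$. This gives $w_k(z)=\varphi_k/\tau+\text{constant}$. So $w(z)$ is Lipschitz, Lemma \ref{le:rel} applies to $\nu$, and
\begin{equation}\label{eq:slope}
\II(z)\le d_\chi^2(\nu,\nu^j)/\tau^2 .
\end{equation}

\emph{Step 3: comparison.} For $t\in(t_j,t_{j+1}]$, let $\hat\nu(t)$ maximize \eqref{eq:step} with $\tau=t-t_j$, and set $D(t)=d_\chi(\hat\nu(t),\nu^j)/(t-t_j)$. Let $\check\nu$ join the points $\nu^j$ by geodesics of constant speed $|\check\nu'|$. De Giorgi's identity (Ambrosio et al., 2005, Theorem 3.1.4) states that
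\[
\GG(\nu^j)-\GG(\nu^0)=\frac12\int_0^{t_j}(|\check\nu'|^2+D^2).
\]
Applying \eqref{eq:rel} to $\check\nu$ gives
\[
\RE(\nu^j,t_j)\le\int_0^{t_j}\big[\mathcal L(\check\nu(t),t)-\tfrac12D(t)^2\big]dt .
\]
For $t\in(t_j,t_{j+1}]$, both $\hat\nu(t)$ and $\check\nu(t)$ are within $C\sqrt{\Delta t}$ of $\nu^j$. Since $|\mathcal L|\le C\mathsf k$, dominated convergence lets us replace $\check\nu$ by $\hat\nu$, with an error $o(1)$ uniform in $j$. Also $\GG(\hat\nu(t))\ge\GG(\nu^j)$, so $\RE(\hat\nu(t),t)\le\RE(\nu^j,t_j)+o(1)$.

Now \eqref{eq:slope}, Lemma \ref{le:rel} and Gronwall's lemma give $\max_j\RE(\nu^j,t_j)\to0$. So $\nu^j-\tilde\nu(t_j)\to0$ in total variation and $E(\nu^j)-E(\tilde\nu(t_j))\to0$, uniformly in $j$. Finally,
\[
j\Delta t=\sum_{l<j}\tau_lE(\nu^{l+1})=\int_0^{t_j}E(\tilde\nu(t))\,dt+o(1),
\]
which gives the claim in the original clock.
\end{proof}

\subsection{The long run}\label{a:long}

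\begin{lemma}[Local stability]\label{le:loc}
Let $\eps=0$ and $u=z-\bar z$, with $\int u(0)=0$. If $u(0)$ is small in $W^{1,d+1}$, the classical solution is global, and $\|u(t)\|_{C^m}\le C_m\|u(0)\|_{L^2}e^{-\lambda t}$ for $t\ge1$.
\end{lemma}

\begin{proof}
By \eqref{eq:BM},
\begin{equation}\label{eq:quad}
\frac12\frac d{dt}\int\BB u\cdot u=-\sum_k\alpha_k\int w_k|\nabla u_k|^2 .
\end{equation}
By (F1), a solution that is small in $W^{1,d+1}$ at time $t_0$ exists and stays small on $[t_0,t_0+2]$. By (F2) and \eqref{eq:quad}, $\|u(t)\|_{C^m}\le C_m\|u(t_0)\|_{L^2}$ on $[t_0+1,t_0+2]$. Since $\|u(t_0)\|_{L^2}\le C\|u(0)\|_{L^2}$, induction over integer $t_0$ gives a global small solution.

The matrix in \eqref{eq:rate} is $\mathsf D\BB\mathsf D$, where $\mathsf D=\diag(\sqrt{\bar z_k/\alpha_k})$. Hence $\BB u\cdot u\le\Gamma\sum_k\alpha_ku_k^2/\bar z_k$. As $w_k(\bar z)=1/\bar z_k$, Poincar\'e's inequality bounds the right side of \eqref{eq:quad} by
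\[
-\lambda(1-C\|u\|_\infty)\int\BB u\cdot u .
\]
This first gives decay at rate $\lambda/2$. Then $\int_0^\infty\|u\|_\infty\,dt\le C$, and the same inequality gives the rate $\lambda$.
\end{proof}

\begin{lemma}[States with small dissipation]\label{le:rest}
Let $z_j\ge0$ satisfy $\int z_j=\bar z$ and $1/C\le E(z_j)\le C$. Suppose that $\nabla\psi(z_j)\to0$ in $L^2(S)$ for all $\psi\in C_c^\infty(\OO)$. Then a subsequence converges in measure to a constant $c\in\OO$.
\end{lemma}

\begin{proof}
The laws of the $z_j$ under $\omega$ are tight on $[0,\infty)^N$. By Poincar\'e's inequality, every $\psi$ has zero variance under any limit law. Such a law is therefore either a point mass in $\OO$ or carried by $\partial\OO$. In the second case $E(z_j)\to0$ if $\sigma>1$, because $y\le C|z|^\theta$ is uniformly integrable. If $\sigma<1$, then $E(z_j)\to\infty$, by Fatou's lemma. Both are excluded.
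\end{proof}

\begin{proof}[Proof of Theorem \ref{th:long}]
(i) Constant returns across sectors mean that $w$, and hence $z$, is constant. So $z=\bar z$. Efficiency follows from \eqref{eq:H} and $X=X^{EQ}E^{1/\gamma}$.

(ii) We work first with the solutions $z^\eps$ of \eqref{eq:reg}.

\emph{Step 1: convergence in mean, uniformly in $\eps$.} We claim that
\begin{equation}\label{eq:unif}
\lim_{t\to\infty}\ \sup_{0<\eps\le1}\int\br{z^\eps(t)-\bar z}=0 .
\end{equation}
Suppose not. The quantity $(1-E)/\gamma$ is nonincreasing in time. So, by \eqref{eq:H}, there are $\delta>0$, $\eps_j$ and $T_j\to\infty$ such that it exceeds $\delta$ on $[0,T_j]$ along $z^{\eps_j}$. By \eqref{eq:apriori}, there are times $t_j\le T_j$ at which $\int G_3\to0$. By Lemma \ref{le:rest}, a subsequence of $z^{\eps_j}(t_j)$ converges in measure to a constant. The $L^2$ bound shows that this constant is $\bar z$. Since $y$ is bounded, $E\to1$, a contradiction.

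\emph{Step 2: the potential, when $\sigma<1$.} Let $U$ be the solution with mean zero of $-\Delta U=\Sigma(z^\eps)-\Sigma(\bar z)$. Then $\partial_tU=P-\bar P$, where $P=P(z^\eps)$ and $\bar P=\int P$. Since $E\ge1$, we have $\bar P\ge1-2\eps-\eps\Sigma(\bar z)\ge3/4$ for small $\eps$. So Lemma \ref{le:run} applies with $t_1=0$, and $-\Delta V\le C$ for every $t$. Moreover
\[
0\le V-U(t)\le\int_0^t(\bar P-P-\tfrac12)_+\,ds\le\frac12\int_0^t|P-\bar P|^2ds .
\]
Because $y$ is bounded, $|\nabla P|^2\le C(G_1+G_2)$. By Poincar\'e's inequality and \eqref{eq:apriori}, the last term is bounded in $L^1(S)$, uniformly in $t$ and $\eps$. We also have $\|U(t)\|_{L^1}\le C\|z^\eps(t)-\bar z\|_{L^1}\le C$. Applying (F4) to $V$ and to $-U(t)$ gives a uniform bound $|U|\le L$.

The maximum defining $V$ is therefore attained at times $s\ge t-4L$. For $t\ge4L$ this gives
\[
\|V\|_{L^1}\le\|U(t)\|_{L^1}+C\int_{t-4L}^t\|z^\eps(s)-\bar z\|_{L^1}\,ds .
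\]
By \eqref{eq:unif} and (F4), $\|U(t)\|_\infty\to0$ as $t\to\infty$, uniformly in small $\eps$. The function $U(s)+\int_t^s(\bar P-P(\bar z))\,ds'$ then shows that $(Q_1(t,i),\bar z)$ is tame in setting (II), for all $i$ and all large $t$.

\emph{Step 3: smoothness and the rate.} Apply Lemma \ref{le:reg} with $c=\bar z$ and $r=1$. Use setting (I) if $\sigma>1$, where $\Omega$ is bounded, and setting (II) if $\sigma<1$. By Steps 1 and 2, there is $T$ such that, for small $\eps$, the $z^\eps$ are uniformly H\"older continuous on $[T,\infty)\times S$. They also tend to $\bar z$ as $t\to\infty$, uniformly in $i$ and $\eps$.

Any vanishing-noise solution inherits both properties. By (F2), it is smooth for large $t$ and tends to $\bar z$ in $C^1$. Lemma \ref{le:loc} gives the rate $\lambda$, and \eqref{eq:H} gives $|E-1|\le Ce^{-2\lambda t}$. The two clocks thus differ by a bounded amount, and the estimates hold in the original time.

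\emph{Step 4: all weak solutions, when $d=1$.} By \eqref{eq:energy2}, $\int_0^\infty\II\,dt<\infty$. Choose times $t_j$ from which \eqref{eq:energy2} holds, at which all $\psi(z)$ lie in $H^1$, and with $\II(z(t_j))\to0$. By Lemma \ref{le:rest}, we may assume $z(t_j)\to c\in\OO$ in measure. So $\psi(z(t_j))\to\psi(c)$ in $H^1$, and hence uniformly.

Taking $\psi(c)=1$ shows that $z(t_j)$ has values in $\operatorname{supp}\psi$ for large $j$. Taking functions equal to the coordinates on that set gives $z(t_j)\to c$ in $H^1$. So $c=\bar z$. By Theorem \ref{th:ex}(ii), after some $t_j$ the solution is the one of Lemma \ref{le:loc}.

(iii) Global existence is Lemma \ref{le:loc}. For optimality, take nonzero $\varphi$ and $\xi$ with $-\Delta\varphi=\kappa\varphi$ and $M(\bar z)\xi=\xi/\Gamma$. Let $u(0)=\delta\varphi\xi$ and $\mathsf a(t)=\int\varphi\,\BB\xi\cdot u$. By \eqref{eq:BM},
\[
|\mathsf a'+\lambda\mathsf a|\le C\|u\|_{L^2}\|\nabla u\|_{L^2}.
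\]
The right side has integral $O(\delta^2)$ over $[0,1]$, by \eqref{eq:quad}. It is $O(\delta^2e^{-2\lambda t})$ afterwards, by Lemma \ref{le:loc}. Hence $e^{\lambda t}\mathsf a(t)\ge\delta/C-C\delta^2$, which is positive for small $\delta$.
\end{proof}

\end{document}
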